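# Robust Network Design: The Worst-Case Strength of Cut-Based Inequalities in the Dual Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dualizing the capacity constraints of a Γ-robust network design problem creates a variable $\pi_e$ for every edge and a variable $p_e^k$ for every edge and commodity. Koster, Kutschka, and Raack used the $\pi$ variables to derive new facets from network cuts. We ask how far such inequalities can raise the linear programming bound beyond the bound given by the plain robust cutset inequalities. We consider undirected networks with static splittable routing, one capacity module, and positive demand across every cut.

We show that all cut-based inequalities in the capacity and $\pi$ variables together gain a factor of at most $3/2$, and at most $4/3$ if no deviation exceeds its nominal demand. Both constants are best possible as Γ grows. Moreover, these inequalities never add more than the cost of a minimum spanning tree to the linear relaxation.

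If the $p$ variables are admitted as well, the worst-case factor is $\Theta(\log\Gamma/\log\log\Gamma)$, independent of the size of the network. The proof uses a new variant of light spanners. If the flow variables are also admitted, the factor is unbounded for every fixed Γ.

## 1 Introduction

Communication networks have to be dimensioned before their traffic is known. In the model of Bertsimas and Sim [4], every demand has a nominal value and a deviation, and the capacities must suffice whenever at most Γ demands deviate. Linear programming duality turns this requirement into a compact mixed-integer program. The time needed to solve it depends heavily on the cutting planes that strengthen its relaxation.

In deterministic network design, important cutting planes come from the two-node problems obtained by contracting both shores of a cut [3, 17]. Koster, Kutschka, and Raack [13] carried this approach over to the Γ-model. Besides a robust cutset inequality in the capacity variables, they found mixed integer rounding (MIR) and envelope inequalities that also involve the dual variables $\pi$. In their experiments these additional classes changed the root bound on only 7 of 66 instances, and no violated upper envelope inequality was found. This could be due to the instances, to missing facets, or to a limit on what the dual variables can do.

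The question is delicate because the objective contains only capacities. For a single cut, the cutset inequality already says everything about them. Any further gain arises because overlapping cuts must agree on the dual variables of their common edges. Bodur, Dash, and Günlük [6] showed that this effect can make split cuts stronger in an extended formulation. Büsing, Gersing, and Koster [10] obtained strong inequalities in the dual variables of robust 0-1 problems. Worst-case ratios as a measure for classes of inequalities were developed by Goemans [12] for the traveling salesman problem. We are not aware of such an analysis for the inequalities of [13].

**Contributions of this paper.** We determine the worst-case gain over the cutset bound for each group of variables, assuming that every cut is crossed by positive demand.

First, suppose that every deviation is at most a fraction $\alpha$ of its peak demand. Then all cut-based inequalities in $(x,\pi)$, known or not, gain a factor of at most $(1+2\alpha)/(1+\alpha)\le 3/2$. The MIR inequalities of [13] approach this factor as Γ grows. For $\alpha=1$, so do the upper envelope inequalities. We also prove an additive bound, which limits the factor to $1+1/N$ if every cut needs at least $N$ modules.

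Second, the worst-case gain of the inequalities in $(x,\pi,p)$ is $\Theta(\log\Gamma/\log\log\Gamma)$, while with the flow variables it is unbounded for every Γ. Light spanners were applied to network design by Mansour and Peleg [16], but their guarantees depend on the number of nodes. We remove this dependence by allowing a short path to be replaced by many edge-disjoint paths of arbitrary length.

**Outline.** Section 2 introduces the model and the bounds to be compared. Section 3 treats the $\pi$ variables, and Section 4 treats the $p$ and flow variables. Section 5 contains concluding remarks.

## 2 Formulations and Bounds

### 2.1 The Γ-Robust Model

Let $G=(V,E)$ be a connected undirected graph with module costs $\kappa\ge0$, and let $\Gamma\ge1$ be an integer. Commodity $k\in K$ has end nodes $s^k,t^k$, nominal demand $\bar d^k\ge0$, and deviation $\hat d^k\ge0$. The dualized model of [13] minimizes $\kappa x$ over nonnegative $(x,y,\pi,p)$ with $x$ integral and

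$$y^k \text{ is a unit flow from } s^k \text{ to } t^k \qquad \forall k\in K, \tag{1a}$$

$$\Gamma\pi_e+\sum_{k\in K}(\bar d^k y_e^k+p_e^k)\le x_e\qquad \forall e\in E, \tag{1b}$$

$$\hat d^k y_e^k\le \pi_e+p_e^k\qquad \forall e\in E,\ k\in K. \tag{1c}$$

Here $y_e^k$ is the sum of the flows in both directions of $e$. We denote the linear relaxation by $L$, and we write $x(F)=\sum_{e\in F}x_e$ and $a^+=\max\{a,0\}$.

For $0<\alpha\le1$, an instance is *$\alpha$-bounded* if $\hat d^k\le\alpha(\bar d^k+\hat d^k)$ for all $k$. Every instance is $1$-bounded, and $\alpha=1/2$ means $\hat d\le\bar d$.

**Lemma 2.1.** *Let $(x,y,\pi,p)\in L$ for an $\alpha$-bounded instance. Replace $\pi_e$ by the Γ-th largest of the numbers $\hat d^ky_e^k$ (zero if $|K|<\Gamma$), and $p_e^k$ by $(\hat d^ky_e^k-\pi_e)^+$. The new point lies in $L$ and satisfies $\Gamma\pi_e\le\alpha x_e$.*

*Proof.* Let $K'$ index the Γ largest numbers, or all of them if there are fewer. The new value of $\Gamma\pi_e+\sum_kp_e^k$ is $\sum_{k\in K'}\hat d^ky_e^k$. By (1c) this is at most the old value. It is also at most $\alpha\sum_{k\in K'}(\bar d^k+\hat d^k)y_e^k\le\alpha x_e$. □

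### 2.2 Cut-Based Bounds

For $\emptyset\ne S\subsetneq V$, let $Q_S$ be the set of commodities separated by the cut $\delta(S)$. For $i\ge-\Gamma$, let $d_i(S)$ be $\bar d(Q_S)$ plus the sum of the $\Gamma+i$ largest deviations in $Q_S$, or of all of them if there are fewer. **We assume throughout that $d_0(S)>0$ for every cut.** Equivalently, the commodities with positive demand form a connected graph on $V$.

The *cutset polyhedron* $P_\Gamma(S)$ is the convex hull of the solutions of (1) with integral $x$ on the two-node network obtained by contracting $S$ and $V\setminus S$. The *base inequalities*

$$x(\delta(S))+i\,\pi(\delta(S))\ge d_i(S) \tag{2}$$

are sums of model constraints. Rounding the case $i=0$ gives the *cutset inequality*

$$x(\delta(S))\ge\lceil d_0(S)\rceil. \tag{3}$$

Since $\lceil d_0(S)\rceil$ modules on any one cut edge suffice, (3) and $x\ge0$ imply every inequality for $P_\Gamma(S)$ that involves only $x$.

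Let $X_\Gamma(S)$ be the convex hull of the nonnegative $(x,\pi)$ with integral $x$ that satisfy all inequalities (2). It is described completely in [13] by nonnegativity, (2), (3), and the MIR and envelope inequalities. We compare the following minima of $\kappa x$ over $L$, listed in nondecreasing order.

| Bound | Inequalities added for every cut |
|---|---|
| $z_{\rm LP}$ | none |
| $z_{\rm cut}$ | the cutset inequality (3) |
| $z_{\rm env}$ | all inequalities valid for $X_\Gamma(S)$ |
| $z_{\pi}$ | all inequalities in $(x,\pi)$ valid for $P_\Gamma(S)$ |
| $z_{\pi,p}$ | all inequalities in $(x,\pi,p)$ valid for $P_\Gamma(S)$ |
| $z_{\rm all}$ | all inequalities valid for $P_\Gamma(S)$ |

### 2.3 Instances of Large Girth

Most of our lower bounds use one family of instances. Large girth is a familiar source of such bounds in network design, see [2]. An *edge instance* consists of a Δ-regular graph with unit costs and one commodity per edge. This commodity joins the ends of its edge and has $\hat d=\alpha\rho$ and $\bar d=(1-\alpha)\rho$, for a common peak demand $\rho>0$.

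**Lemma 2.2.** *For all $\Delta\ge3$ and $\gamma$ there is a connected Δ-regular graph of girth larger than $\gamma$ with the following property. Every edge instance on it with $\rho\le1/(\Delta-1)$ and $d_0(\{a\})\le1$ for all nodes $a$ has $z_{\rm cut}\le|E|/(\Delta-2)$.*

*Proof.* Consider a random Δ-regular graph on $n$ nodes, with $n$ even and tending to infinity. Its girth exceeds any fixed number with probability tending to a positive limit [7]. For some $\varepsilon=\varepsilon(\Delta)>0$, it satisfies $|\delta(S)|\ge\varepsilon|S|$ for all $|S|\le n/2$ with probability tending to one [8]. Take a graph with this expansion and girth larger than $\max\{\gamma,\Delta^2/\varepsilon\}$.

Route every commodity on its own edge, and set $\pi=0$, $p_e^k=\hat d^ky_e^k$, and $x_e=1/(\Delta-2)$. Let $|S|\le n/2$. If $|S|\le\Delta^2/\varepsilon$, then $S$ induces a forest, so $x(\delta(S))\ge|S|$. This gives (3) because $d_0(S)\le\sum_{a\in S}d_0(\{a\})\le|S|$. Otherwise $|\delta(S)|\ge\Delta^2$, and $x(\delta(S))\ge|\delta(S)|/(\Delta-1)+1\ge d_0(S)+1$. □

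## 3 Inequalities in the Capacity and π Variables

### 3.1 Rounding on a Cut

We split the capacity of an edge into two parts,

$$v_e=(u_e,w_e):=(x_e-\Gamma\pi_e,\ \Gamma\pi_e),$$

and call $u+w$ the *size* of a vector $(u,w)$. Increasing $u_e$ or $w_e$ preserves the constraints (1).

A finite list of vectors $v_j=(u_j,w_j)\in\mathbb R^2_+$ *carries* $S$ if there are $\eta_j^k\ge0$ with $\sum_j\eta_j^k=1$ for all $k\in Q_S$ and

$$\sum_{k\in Q_S}\Big(\bar d^k\eta_j^k+(\hat d^k\eta_j^k-w_j/\Gamma)^+\Big)\le u_j\qquad\text{for all } j.$$

For a point of $L$, the list $(v_e)_{e\in\delta(S)}$ carries $S$, as we see by scaling down the flows. Conversely, a list indexed by $\delta(S)$ that carries $S$ and has integral sizes extends to a point of $P_\Gamma(S)$.

The left-hand side above is sublinear in $(\eta_j,w_j)$. Hence a list still carries $S$ if we split a vector proportionally, replace two vectors by their sum, enlarge a vector, or append one.

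For $0<\tau<1$ define the superadditive function

$$h_\tau(u,w)=\min\{\tau u,(1-\tau)w\}.$$

The next lemma is a form of the classical test for the convex order, compare [5]. It spares us a description of the facets.

**Lemma 3.1.** *Let $b_e\in\mathbb R_+^2$ for $e\in\delta(S)$. Suppose that a random list $(v_j)$ always carries $S$, has integral sizes, and satisfies*

$$\mathbb E\sum_jv_j\le\sum_eb_e,\qquad \mathbb E\sum_jh_\tau(v_j)\le\sum_eh_\tau(b_e)\quad\text{for all }0<\tau<1. \tag{4}$$

*Then the point with $(u_e,w_e)=b_e$ satisfies every inequality in $(x,\pi)$ that is valid for $P_\Gamma(S)$.*

*Proof.* Write such an inequality as $\sum_e(\beta_eu_e+\beta'_ew_e)\ge\beta_0$. Its coefficients are nonnegative, since any integer may be added to $u_e$ or $w_e$. Let $h(u,w)=\min_e(\beta_eu+\beta_e'w)$. Place each $v_j$ on an edge attaining $h(v_j)$, and add the vectors placed on the same edge. This gives a point of $P_\Gamma(S)$, so $\sum_jh(v_j)\ge\beta_0$.

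The function $\theta\mapsto h(1-\theta,\theta)$ is nonnegative, concave, and piecewise linear on $[0,1]$. The function $h_\tau(1-\theta,\theta)$ vanishes at $0$ and $1$ and has its only break point at $\tau$. Hence $h$ is a nonnegative combination of $u$, $w$, and finitely many $h_\tau$. Now (4) gives $\sum_eh(b_e)\ge\beta_0$, which implies the inequality. □

We construct the lists by sorting. Fix a point of $L$ and a cut, and let $X=x(\delta(S))>0$. Order the cut edges with $x_e>0$ by nondecreasing $w_e/x_e$, and lay them out on $[0,X]$ as consecutive intervals of lengths $x_e$. Define $\theta(r)=w_e/x_e$ on the interval of $e$, and extend this by $\theta(r)=0$ for $r<0$ and $\theta(r)=1$ for $r>X$.

A *cell* is an interval $I$ of length one. Its vector

$$v(I)=\int_I(1-\theta(r),\theta(r))\,dr$$

has size one. If consecutive cells cover $[0,X]$, their vectors carry $S$, since they arise by splitting, adding, and enlarging.

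For fixed $\tau$ put

$$\psi(\theta)=h_\tau(1-\theta,\theta)=\tau(1-\theta)-(\tau-\theta)^+,\qquad c=\max\psi=\tau(1-\tau).$$

Then $\psi(0)=\psi(1)=0$ and $\int_0^X\psi(\theta(r))\,dr=\sum_eh_\tau(v_e)$. The *error* of a cell is

$$\operatorname{err}(I):=h_\tau(v(I))-\int_I\psi(\theta)=\min\Big\{\int_I(\tau-\theta)^+,\ \int_I(\theta-\tau)^+\Big\}. \tag{5}$$

Since $\theta$ is monotone, at most one of a sequence of consecutive cells has positive error.

### 3.2 Upper Bounds

**Theorem 3.2.** *If $\zeta\in\mathbb R_+^E$ satisfies $\zeta(\delta(S))\ge1$ for all cuts, then $z_\pi\le z_{\rm LP}+\kappa\zeta$.*

*Proof.* Take an optimal point of $L$ and replace $v_e$ by $b_e=v_e+\zeta_e(\frac12,\frac12)$. The new point lies in $L$ and costs $z_{\rm LP}+\kappa\zeta$.

Fix a cut. Shift the integer grid by a uniform random number, and take the grid cells that meet $(0,X)$. The overhang on each side has mean $1/2$, so the expected sum of the vectors is $\sum_ev_e+(\frac12,\frac12)\le\sum_eb_e$.

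Given $\tau$, choose $r_0\in[0,X]$ with $\theta\le\tau$ to its left and $\theta\ge\tau$ to its right. Only the cell containing $r_0$ can have positive error. The part of this cell to the left of $r_0$ has uniformly distributed length $U$. By (5), the expected error is at most

$$\mathbb E\min\{\tau U,(1-\tau)(1-U)\}\le h_\tau(\tfrac12,\tfrac12).$$

Superadditivity of $h_\tau$ gives (4), and Lemma 3.1 applies. □

**Corollary 3.3.** *The difference $z_\pi-z_{\rm LP}$ is at most the cost of a minimum spanning tree. If $\lceil d_0(S)\rceil\ge N\ge1$ for all cuts, then $z_\pi\le(1+1/N)z_{\rm cut}$.*

*Proof.* Take for $\zeta$ the incidence vector of the tree, or $1/N$ times an optimal capacity vector for $z_{\rm cut}$. □

For $N=1$ this gives the factor $2$. To obtain the sharp constant, we mix the rounded solutions with a solution on a single edge.

**Theorem 3.4.** *Every $\alpha$-bounded instance satisfies*

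$$z_\pi\le\frac{1+2\alpha}{1+\alpha}\,z_{\rm cut}.$$

*Proof.* Take an optimal point for $z_{\rm cut}$. By Lemma 2.1 we may assume $v_e\le x_e(1,\alpha)$. Set

$$b_e=\frac{\alpha v_e+x_e(1,\alpha)}{1+\alpha}.$$

Then $b_e\ge v_e$, so the new point lies in $L$, and its cost is the claimed bound. It remains to verify (4) for a fixed cut.

Let $N=\lfloor X\rfloor\ge\lceil d_0(S)\rceil\ge1$ and $\xi=X-N$. Apply Lemma 2.1 to one edge of capacity $N$ that carries all of $Q_S$. This gives $v^*=(1-\theta^*,\theta^*)$ with $\theta^*\le\alpha$ such that $Nv^*$ alone carries $S$. We choose among three lists:

- the single vector $Nv^*$, with probability $1/(1+\alpha)$;
- the $N+1$ cells of $[X-N-1,X]$, with probability $\theta^*/(1+\alpha)$;
- the $N+1$ cells of $[0,N+1]$, with probability $(\alpha-\theta^*)/(1+\alpha)$.

Multiplied by $1+\alpha$, the expected sum of the vectors is

$$Nv^*+\alpha\sum_ev_e+(1-\xi)(\theta^*,\alpha-\theta^*)\le\alpha\sum_ev_e+N(1,\alpha).$$

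Since $N\le X$, the first part of (4) holds.

Now fix $\tau$. We have $(1+\alpha)\sum_eh_\tau(b_e)=\int_0^Xg(\theta(r))\,dr$, where

$$g(\theta)=h_\tau\big(\alpha(1-\theta,\theta)+(1,\alpha)\big)=\min\{\tau(1+\alpha-\alpha\theta),\ (1-\tau)\alpha(1+\theta)\}.$$

The first term is the minimum exactly when $(1+2\alpha)\tau\le\alpha(1+\theta)$. Suppose that the same term is the minimum on all of $[0,\alpha]$. Then one of the linear functions $\tau u$ and $(1-\tau)w$ agrees with $h_\tau$ at every $b_e$. This function majorizes $h_\tau$, so the first part of (4) implies the second. We may therefore assume

$$\alpha<(1+2\alpha)\tau<\alpha(1+\alpha). \tag{6}$$

In particular, $\tau<\alpha$, $g(0)=\alpha(1-\tau)$, and $g(\alpha)=\tau(1+\alpha-\alpha^2)$. Put $m=h_\tau(1,\alpha)=\min\{\tau,\alpha(1-\tau)\}\ge c$. Superadditivity gives $g\ge\alpha\psi+m$. Hence the *surplus* of a cell satisfies

$$\operatorname{sur}(I):=\int_{I\cap[0,X]}g(\theta)-\alpha h_\tau(v(I))\ \ge\ m\,|I\cap[0,X]|-\alpha\operatorname{err}(I). \tag{7}$$

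As $h_\tau(Nv^*)\le Nc$, it suffices to show that each of the two lists of cells has total surplus at least $Nc$. Each list has $N$ inner cells contained in $[0,X]$, and one outer cell $I_0$ that meets $[0,X]$ in length $\xi$.

*Inner cells.* Let $\ell$ be the affine function that agrees with $g$ at $0$ and $\alpha$. By concavity, $g\ge\ell$ on $[0,\alpha]$. So an inner cell with mean $\bar\theta$ has surplus at least $\ell(\bar\theta)-\alpha\psi(\bar\theta)$. The function $\ell-\alpha\psi-c$ is nonnegative at $0$ and $\alpha$, because $g\ge\alpha\psi+m$. At its only break point $\tau$ it equals

$$\frac1\alpha\big(\alpha-(1+\alpha)\tau\big)^2+(1-\alpha)\tau^2\ge0.$$

Thus every inner cell has surplus at least $c$. If $\operatorname{err}(I_0)=0$, we are done by (7).

*The outer cell.* If $\operatorname{err}(I_0)>0$, all inner cells have error zero, and hence surplus at least $m$. Since $N\ge1$, it remains to prove

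$$\alpha\operatorname{err}(I_0)\le m\xi+m-c. \tag{8}$$

Let $\mu=\min\{\tau,1-\tau\}$. We have $\operatorname{err}(I_0)\le c$. Moreover, (5) bounds the error by $\xi(1-\tau)$ if $I_0$ overhangs to the left, and by $\xi\tau$ if it overhangs to the right. Hence $\operatorname{err}(I_0)\le c\min\{1,\xi/\mu\}$. With this bound, (8) holds at $\xi=0$, and it suffices to check $\xi=\mu$, that is,

$$(1+\alpha)c\le(1+\mu)m.$$

If $m=\tau$, then $\mu=\tau$ and the condition reads $\alpha\le(2+\alpha)\tau$. If $m=\alpha(1-\tau)$, it reads $\tau\le\alpha$ for $\mu=\tau$, and $(1+2\alpha)\tau\le2\alpha$ for $\mu=1-\tau$. All three conditions follow from (6) and $\alpha\le1$. □

### 3.3 Tightness

The inequalities of [13] already realize the worst case.

**Theorem 3.5.** *For $0<\alpha\le1$, the suprema of $z_{\rm env}/z_{\rm cut}$ and $z_\pi/z_{\rm cut}$, taken over all Γ and all $\alpha$-bounded instances, both equal $(1+2\alpha)/(1+\alpha)$. The MIR inequalities of single-node cuts suffice to approach this value.*

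*Proof.* By Theorem 3.4 only the lower bound is needed. By continuity we may assume $\alpha<1$. Take the edge instance of Lemma 2.2 with $\Delta=\Gamma+1\ge3$, $\rho=1/(\Delta-\alpha)$, and $\gamma\ge1/(1-\alpha)$. Let $n=|V|$.

Every node $a$ has $d_0(\{a\})=1$ and $d_1(\{a\})=1+\alpha\rho$. Hence $z_{\rm cut}\le\frac{\Delta}{\Delta-2}\cdot\frac n2$. The MIR inequality of (2) for $i=1$ is

$$\alpha\rho\,x(\delta(a))+\pi(\delta(a))\ge2\alpha\rho.$$

Summing over the nodes gives $\pi(E)\ge\alpha\rho\,(n-x(E))$.

Let $k$ be the commodity of edge $e$, and let $\eta$ be the fraction of its path flow that uses $e$. Every other path has at least $\gamma$ edges, so

$$\sum_{f\in E}\bar d^ky_f^k\ge\eta(1-\alpha)\rho+(1-\eta)\rho,\qquad p_e^k\ge\eta\alpha\rho-\pi_e.$$

The right-hand sides add up to $\rho-\pi_e$. Summing (1b) over all edges now yields

$$x(E)\ge\rho|E|+(\Gamma-1)\pi(E)\ge\frac n2+\beta\,(n-x(E)),\qquad\beta:=(\Gamma-1)\alpha\rho.$$

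Thus $z_{\rm env}\ge\frac{1+2\beta}{1+\beta}\cdot\frac n2$, and $\beta\to\alpha$ as $\Gamma\to\infty$. □

**Proposition 3.6.** *For $\alpha=1$, the factor $3/2$ is also approached when only upper envelope inequalities are added to the cutset inequalities.*

*Proof.* Let $\Gamma\ge3$ be odd and $n=\Gamma^2+1$. Take $K_{n,n}$ with sides $A$ and $B$, unit costs, and zero nominal demands. There are three kinds of commodities:

- every pair in $A$, with deviation $1/\Gamma$;
- the edges of a connected $(\Gamma-1)$-regular graph on $B$, with deviation $1/(\Gamma-1)$;
- one pair joining $A$ to a node $b_0\in B$, with deviation $1/\Gamma$.

Split every commodity evenly over $n$ edge-disjoint paths. Set $p=0$ and $x_e=\Gamma\pi_e=\Gamma/((\Gamma-1)n)$, and add one module on an edge at $b_0$. All cuts have $d_0\le2$, and all single-node cuts except that of $b_0$ have $d_0=1$. Every other cut has at least $2n-2$ edges, and hence capacity at least two. Therefore $z_{\rm cut}\le n\Gamma/(\Gamma-1)+1$.

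At a node of $A$, inequality (2) with $i=\Gamma^2-\Gamma$ gives $x(\delta(a))+(\Gamma-1)w(\delta(a))\ge\Gamma$.

At a node $b\in B\setminus\{b_0\}$, the base inequalities for $i=-\Gamma$ and $i=-1$ yield the upper envelope inequality $2x(\delta(b))-w(\delta(b))\ge2$. Indeed, one module forces $\pi(\delta(b))=0$, and for two or more modules the inequality follows from $w\le x$.

Summing over $A$ and over $B$ gives

$$x(E)+(\Gamma-1)w(E)\ge\Gamma n,\qquad 2x(E)-w(E)\ge2(n-1).$$

Hence $(2\Gamma-1)x(E)\ge\Gamma n+2(\Gamma-1)(n-1)$, so $x(E)\ge(3/2-o(1))\,n$ as $\Gamma\to\infty$. □

## 4 Inequalities in All Dual Variables

The variables $p_e^k$ record how individual commodities are routed, so they can detect that a cheap network forces long detours. However, a cut with Γ modules can pay for $\pi(\delta(S))=1$. This protects all deviations up to one without using $p$. We therefore need a cheap subgraph in which detours are short only as seen from cuts that contain few of its edges.

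### 4.1 Bridging Subgraphs

We regard $\kappa$ as edge lengths. Let $H$ be a spanning subgraph of $G$, let $q\ge1$ be an integer, and let $R\ge1$. The two *balls* of an edge $e=ab$ of $G$ are the sets of nodes at distance at most $R\kappa_e$ in $H$ from $a$ and from $b$. We say that $H$ *bridges* $e$ if these balls intersect or are joined by $q$ edge-disjoint paths of $H$. The paths may have any length.

We construct $H$ greedily, as for spanners [1]. The analysis adapts the cluster potentials developed for light spanners in [11, 9, 14], and a density argument of Mader [15].

**The construction.** Fix a spanning tree $T$ and an integer $D\ge2$, and assume for now that all lengths are positive integers. Put

$$t=\lceil\log_D((D+1)q)\rceil,\qquad R=480\cdot272\,(2t+2).$$

Start with $H=T$. Scan the other edges by nondecreasing length, and add an edge if the current $H$ does not bridge it. The final $H$ bridges all edges.

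If $e=ab$ is added, Menger's theorem gives a node set $S_e$ that contains the current ball of $a$, avoids the current ball of $b$, and is left by fewer than $q$ edges of the current $H$. For the analysis we subdivide $T$ into edges of length one. We extend each $S_e$ to the new nodes without increasing its cut.

**Clusters.** Let $r_i=16^i$. An added edge has *level* $i$ if $r_i/16<480\kappa_e\le r_i$. Such an edge satisfies

$$R\kappa_e>17(2t+2)r_i. \tag{9}$$

Let $m_i$ be the number of edges of level $i$. Let $H_i$ consist of the subdivided tree and the added edges of lower level.

A *clustering of level $i$* is a partition of the nodes of $H_i$ into clusters $C$ with weights $\varphi(C)\in[r_i,16r_i]$, such that $H_i[C]$ is connected and has diameter at most $\varphi(C)-1$. Its total weight is denoted by $\Phi_i$. At level $0$ we take singletons of weight one, so $\Phi_0=\kappa(T)+1$.

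The *cluster graph* $\mathcal G$ has the clusters as nodes. Its edges are the $m_i$ edges of level $i$ and a spanning tree $\mathcal T$ formed by unit edges of $T$. A cluster is *branching* if it has degree at least three in $\mathcal G$. Let $\mathcal A_i$ be the set of branching clusters and their neighbors.

**Lemma 4.1.** *The graph $\mathcal G$ is simple, and $m_i\le1+(D+2)|\mathcal A_i|$.*

*Proof.* Traversing a cluster and one edge of $\mathcal G$ takes length at most $17r_i$. Suppose that $\mathcal G$ has a cycle with at most $2t+2$ edges, where loops and parallel pairs count as cycles. The cycle contains an edge of level $i$. By (9), the last such edge was already bridged when it was scanned. So $\mathcal G$ has girth larger than $2t+2$.

We claim that any $n$ clusters span at most

$$F(n)=\max\{Dn,\ (D+1)(n-q)\}$$

edges of level $i$. Take a counterexample with $n$ minimal, and let $\mathcal F$ be the graph of its level-$i$ edges. Since $F(n)\ge F(n-1)+D$, all degrees in $\mathcal F$ are at least $D+1$.

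Let $e=ab$ be the edge of $\mathcal F$ scanned last. By the girth bound, at least $D^t\ge(D+1)q$ clusters lie within $t$ steps of the cluster of $a$ in $\mathcal F-e$. By (9), each of them contains a node of the ball of $a$, and thus meets $S_e$. Likewise, at least $(D+1)q$ clusters of $\mathcal F$ meet the complement of $S_e$.

Let $\mathcal Z$ consist of the clusters of $\mathcal F$ that meet both $S_e$ and its complement, together with one end cluster of each edge of $\mathcal F$ leaving $S_e$. Clusters are disjoint and connected in $H_i$, so $|\mathcal Z|\le(q-1)+1=q$, where the last unit accounts for $e$.

Add $\mathcal Z$ to the clusters of $\mathcal F$ that meet $S_e$, and also to those that meet its complement. The two resulting sets together span all edges of $\mathcal F$. Their sizes satisfy $n_1,n_2\ge(D+1)q$ and $n_1+n_2\le n+q$, so $n_1,n_2<n$. By minimality, the number of edges of $\mathcal F$ is at most

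$$F(n_1)+F(n_2)=(D+1)(n_1+n_2-2q)\le F(n).$$

This contradiction proves the claim.

Consequently, $\mathcal G[\mathcal A_i]$ has at most $(D+2)|\mathcal A_i|$ edges, including those of $\mathcal T$. These include all edges at branching clusters. Since $m_i=1+\frac12\sum_C(\deg C-2)$, the lemma follows. □

**Lemma 4.2.** *If $\Phi_i\ge32r_i$, there is a clustering of level $i+1$ with $\Phi_{i+1}\le\Phi_i-r_i|\mathcal A_i|/482$.*

*Proof.* Write $r=r_i$ and $r'=16r$. We measure distances in $\mathcal G$ by giving the edge $CC'$ the value $(\varphi(C)+\varphi(C'))/2\le r'$. Shortest paths then have no chords. The *weight* of a set or path of clusters is the sum of their weights.

Choose a maximal set of branching clusters at pairwise distance more than $4r'$, and call them centers. Assign every cluster within distance $5r'$ of a center to a nearest one, breaking ties by a fixed order of the centers. The resulting *regions* cover $\mathcal A_i$. Each region contains shortest paths from its clusters to its center, as well as all clusters within distance $2r'$ of that center.

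The unassigned clusters have degree at most two, so they induce paths in $\mathcal T$. Cut each such path of weight at least $r'$ into subpaths with weights in $[r',3r']$. Each subpath becomes a new cluster and keeps its weight, which satisfies the diameter condition. Attach each lighter path to a region adjacent to it in $\mathcal T$. Such a region exists because $\Phi_i\ge r'$.

Let $Y$ be a region after these attachments, and let $W$ be its weight. Within $Y$, every cluster has distance at most $6.5r'$ from the center. So a shortest path in $\mathcal G[Y]$ has weight at most $15r'$. Being chordless, it cannot contain the center and three of its neighbors. Its weight is therefore also at most $W-r$.

Such a path has at most $240$ clusters, so its level-$i$ edges have total length at most $r/2$. The union of $Y$ therefore satisfies the diameter condition in $H_{i+1}$ with the weight

$$\varphi'=\min\{W-r,\ 15r'\}+r/2\le16r'.$$

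We check that $\varphi'\ge r'$. If $Y$ contains all clusters, then $W\ge2r'$. Otherwise $Y$ contains a shortest path from its center to a cluster at distance in $(r',2r']$. This path has weight more than $r'$ and misses a neighbor of the center, so $W-r\ge r'$.

Finally,

$$W-\varphi'=\max\{r/2,\ W-240.5r\}\ge W/482\ge r|Y|/482.$$

Summing over the regions completes the proof. □

**Theorem 4.3.** *Let $G$ have nonnegative edge lengths and a spanning tree $T$, and let $q\ge1$ and $D\ge2$ be integers. There is a subgraph $H\supseteq T$ of length $O(D)\,\kappa(T)$ that bridges every edge of $G$ with $R=O(1+\log q/\log D)$. The implied constants are absolute.*

*Proof.* The statement is invariant under scaling. It is also preserved under limits of lengths, because there are only finitely many subgraphs and paths. So we may assume positive integer lengths and use the construction above. If no edge is added, we are done. Otherwise let $j$ be the highest level of an added edge.

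Given a clustering of level $i\le j$, the diameter of $H_i$ is less than $\Phi_i$. By (9), the ends of an added edge of level $j$ have distance more than $32r_j$ in $H_i$. Hence $\Phi_i\ge32r_j$, and Lemma 4.2 applies successively at all levels $0,\dots,j$. In particular, $r_j\le\Phi_0$. By Lemma 4.1, the added edges have total length at most

$$\sum_{i=0}^j\frac{r_im_i}{480}\le\sum_{i=0}^j\Big(\frac{r_i}{480}+\frac{482}{480}(D+2)(\Phi_i-\Phi_{i+1})\Big)=O(D)\,\Phi_0.$$

Since $\Phi_0\le2\kappa(T)$, the theorem follows. □

For $q>|E|$ the two balls must intersect. The theorem then gives the light spanners of Chechik and Wulff-Nilsen [11], up to constant factors in stretch and lightness. For smaller $q$, the number of nodes no longer appears in the bounds.

### 4.2 The Upper Bound

**Theorem 4.4.** *For every instance and every integer $D\ge2$,*

$$z_{\pi,p}\le O\Big(D+\frac{\log\Gamma}{\log D}\Big)\,z_{\rm cut}.$$

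*Proof.* We replace $x_e$ by the coordinate $\sigma_e=x_e-\Gamma\pi_e-\sum_kp_e^k$. Increasing any of $\sigma_e,\pi_e,p_e^k$ preserves (1). As in Lemma 3.1, every valid inequality in $(x,\pi,p)$ has nonnegative coefficients in these coordinates. So it suffices to find a cheap point of $L$ that, on every cut, dominates the mean of a random solution of the two-node problem with integral capacities.

Let $(x,y,\pi,p)$ be optimal for $z_{\rm cut}$, and let $T$ be a minimum spanning tree. Suppose that the edges of cost at most $\vartheta$ leave $n'\ge2$ components. Then the more expensive edges include $n'-1$ edges of $T$, and by (3) they have total capacity at least $n'/2$. Integrating over $\vartheta$ gives $\kappa(T)\le2\kappa x$.

Apply Theorem 4.3 with $q=2\Gamma$. For $e=ab$, take $q$ edge-disjoint paths between its balls, or $q$ copies of a one-node path if the balls intersect. Join the ends of each path to $a$ and $b$ by shortest paths in $H$, called *connectors*. Let $\lambda_f^e$ be the number of connectors that use $f$, divided by $q$. Then $\kappa\lambda^e\le2R\kappa_e$.

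Define a linear map by $(\Lambda x)_f=2\sum_e\lambda_f^ex_e$, and let $\zeta$ be $x$ plus the incidence vector of $H$. Our new point keeps $y$ and has

$$\sigma'=4\zeta+\Lambda\sigma,\qquad \Gamma\pi'=2\zeta+\Gamma\Lambda\pi,\qquad p'^k=2p^k+\Lambda p^k.$$

It dominates $(\sigma,\pi,p)$, so it lies in $L$. Its cost is at most $6\kappa(H)+(8+4R)\kappa x$, which is within the claimed bound. Now fix a cut $\delta(S)$.

*Case 1: at most Γ edges of $H$ cross the cut.* For $e\in\delta(S)$, at least half of its $q$ paths avoid the cut. For each of these paths, a connector crosses the cut. Hence $\lambda^e(\delta(S))\ge1/2$.

Distribute the values of all variables of $e$ over the cut edges $f$ in the proportions $\lambda_f^e/\lambda^e(\delta(S))\le2\lambda_f^e$, keeping the direction of flow across the cut. Doing so for all $e\in\delta(S)$ gives a fractional solution of the two-node problem supported on $H$. Make its capacities integral by increasing each $\sigma_f$, $f\in H$, by less than one. The result is dominated by $(\sigma',\pi',p')$.

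*Case 2: more than Γ edges of $H$ cross the cut.* Then $Z:=\zeta(\delta(S))>\Gamma$. Call $k\in Q_S$ *small* if $\hat d^k\le2Z/\Gamma$. Choose one cut edge $f$ with probability $\zeta_f/Z$, route all small commodities on it, and set $\Gamma\tilde\pi_f=2Z$. These commodities need no $p$ variables, and their nominal demand is at most $Z$.

Every other $k\in Q_S$ has $\hat d^k>2$ and $\pi(\delta(S))\le Z/\Gamma<\hat d^k/2$. Therefore the numbers

$$\omega_f^k=(y_f^k-\pi_f/\hat d^k)^+\le\min\{y_f^k,\ p_f^k/\hat d^k\}$$

sum to at least $1/2$ over the cut. Route $k$ on one edge $f$, chosen with probability $\omega_f^k/\omega^k(\delta(S))\le2\omega_f^k$, and set $\tilde p_f^k=\hat d^k$. Note that $2\omega_f^k\le p_f^k$.

On each chosen edge, let $\tilde\sigma_f$ be the nominal load plus the amount needed to make the capacity integral. All remaining variables are zero. Then $\mathbb E\,\Gamma\tilde\pi_f=2\zeta_f$, $\mathbb E\,\tilde p_f^k\le2p_f^k$, and

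$$\mathbb E\,\tilde\sigma_f\le\Big(\zeta_f+2\sum_k\bar d^ky_f^k\Big)+\Big(\frac{\zeta_f}{Z}+\sum_kp_f^k\Big)\le4\zeta_f.$$

Again the mean is dominated by $(\sigma',\pi',p')$. □

### 4.3 Tightness

**Proposition 4.5.** *Let $\Delta\ge3$ be an integer.*

*(a) If $\Gamma\ge2\Delta^\Delta$ and $0<\alpha\le1$, some $\alpha$-bounded instance has $z_{\pi,p}\ge\frac{\alpha}{1+\alpha}(\Delta-2)\,z_{\rm cut}$.*

*(b) For every $\Gamma\ge1$, some $\frac12$-bounded instance has $z_{\rm all}\ge\frac13(\Delta-2)\,z_{\rm cut}$.*

*Proof.* Take the edge instance of Lemma 2.2 with $\rho=1/\Delta$ and $\gamma=\Delta+1$. Then $z_{\rm cut}\le|E|/(\Delta-2)$.

Let $e=ab$ be an edge with commodity $k$. For $j=1,\dots,\Delta$, let $S_j$ be the set of nodes fewer than $j$ steps from $a$ in $G-e$. By the girth, $b\notin S_j$. The sets $E_j=\delta(S_j)\setminus\{e\}$ are pairwise disjoint. If $x_e=0$, commodity $k$ has to cross $E_j$. Hence the following inequalities are valid for $P_\Gamma(S_j)$:

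$$\hat d^kx_e+\sum_{f\in E_j}(\pi_f+p_f^k)\ge\hat d^k,\qquad x_e+\sum_{f\in E_j}y_f^k\ge1. \tag{10}$$

For (a), sum the first inequality over all $j$ and $e$. If $f\in E_j$, then $e$ is the last edge of a non-backtracking walk that continues $f$ by $j$ edges. So each $\pi_f$ occurs at most $2\sum_{j=1}^\Delta(\Delta-1)^j\le2\Delta^\Delta\le\Gamma$ times, and each $p_f^k$ occurs at most once. Since $\Delta\hat d^k=\alpha$, (1b) gives $(1+\alpha)x(E)\ge\alpha|E|$.

For (b), take $\alpha=1/2$, multiply the second inequality by $\bar d^k=1/(2\Delta)$, and sum in the same way. Now (1b) gives $\frac32x(E)\ge\frac12|E|$. □

**Corollary 4.6.** *As $\Gamma\to\infty$, the supremum of $z_{\pi,p}/z_{\rm cut}$ over all instances with parameter Γ is $\Theta(\log\Gamma/\log\log\Gamma)$. The supremum of $z_{\rm all}/z_{\pi,p}$ is infinite for every fixed Γ. Both statements remain true under the restriction $\hat d\le\bar d$.*

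*Proof.* Use Theorem 4.4 with $D=\lceil\sqrt{\log\Gamma}\,\rceil+2$, and Proposition 4.5(a) with $\alpha=1/2$ and the largest admissible Δ. For fixed Γ, Theorem 4.4 bounds $z_{\pi,p}/z_{\rm cut}$, whereas $z_{\rm all}/z_{\rm cut}$ is unbounded by Proposition 4.5(b). □

## 5 Concluding Remarks

We have measured what cut-based inequalities can gain from each group of extra variables in the dualized Γ-robust model, assuming positive demand across every cut. Relative to the cutset bound, the worst-case factor is $3/2$ with $\pi$, of order $\log\Gamma/\log\log\Gamma$ with $\pi$ and $p$, and unbounded with the flows.

The small effect of the envelope inequalities reported in [13] is consistent with Corollary 3.3: once every cut needs several modules, no inequality in $(x,\pi)$ derived from a single cut can improve the cutset bound by much. When few modules are needed, however, even the upper envelope inequalities can reach the full factor $3/2$. The inequalities (10) are natural candidates for going further. Our results concern the values of relaxations, and we make no claim about running times.

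Three questions remain. We have not determined the exact worst case of $z_\pi/z_{\rm cut}$ for a fixed Γ. The proof of Theorem 4.4 pays for a spanning tree, so it does not cover networks with pure transit nodes. Finally, the same comparison can be made for partitions into more than two node sets.
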